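# Sharp limits for distinguishing brain state switches from static connectivity in the time-varying dynamic network model

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying dynamic network (TVDN) model describes brain signals by a low-rank linear differential equation whose eigenvalues switch over time. Evidence for switching is obtained by rejecting a static equation. We determine, up to constant factors, how large a switch must be for any test to do this reliably. We assume Gaussian white measurement noise of known level $\sigma$, separated switches, and a switching network of bounded rank and bounded eigenvalues. Suppose that $d$ regions are sampled $n$ times, and that the static network has rank at most $R$ and eigenvector condition number at most $\kappa$. For a fixed number of switches and $n\gtrsim R$, the smallest detectable jump in the signal's derivative is of order

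$$\frac{\sigma}{\sqrt n}\min\left\{\kappa d^{1/4},\ R^{7/4}+d^{1/4}R^{7/8}\right\}.$$

The dimensional factor is therefore $d^{1/4}$ against normal static networks and $d^{7/4}$ against unrestricted ones. We also allow $M\le d$ switches against the unrestricted null, assuming comparable jumps, a curvature bound and $n\gtrsim Md$. The limit is then $\sigma Md^{7/4}/\sqrt n$, and equally spaced switches are a hardest case. For irregularly timed switches with $M^4\le d$, the limit is smaller by the factor $M^{3/2}$. Explicit tests attain these rates without knowing the switch times.

**Keywords:** Brain state switch; Dynamic functional connectivity; Minimax testing; Non-normal network; Exponential sums

## 1. Introduction

Fluctuations in estimated connectivity do not by themselves show that the brain has changed state. Sampling variability and stationary linear dynamics can produce similar fluctuations (Hindriks et al., 2016; Liégeois et al., 2017). A claim of state switching therefore rests on a test against a static null model.

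Jiang et al. (2022) introduced a generative model in which this question has a precise form. Their TVDN model assumes $X'(t)=A(t)X(t)$, where $A(t)$ has low rank, fixed eigenvectors and piecewise constant eigenvalues. They estimate the switches from fMRI and MEG recordings. In their Section 3.6, they test the fitted model against a static equation $X'(t)=AX(t)$ by resampling prediction errors. Their theory concerns estimation, and it leaves open which switches this test, or a better one, can detect.

The difficulty is that a static network can have many more modes than the switching network. A switch creates a kink in the signal, and a sum of many exponentials can approximate a kink. The theory reviewed in Section 4.1 treats well-conditioned parametric equations, systems driven by process noise, and nuisance oscillations with known frequencies. To our knowledge, it gives no sharp detection rate against a growing number of unknown static modes.

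We obtain this rate for Gaussian white noise and separated switches of bounded rank and bounded eigenvalues. For the lower bound, we construct random static networks whose observations are nearly indistinguishable from those of a rank-one switching network. For the upper bound, we turn a switch into an isolated spike and show that a static network producing this spike must also leave energy around it. Under an additional regularity condition, we let the number of switches grow and show that their timing can change the limit by a polynomial factor.

## 2. Materials and methods

### 2.1. Switching and static networks

We rescale the recording period to $[0,1]$ and observe

$$Y_j=X(t_j)+\sigma\xi_j\in\mathbb R^d,\qquad t_j=(j-\tfrac12)/n,\qquad j=1,\dots,n, \tag{1}$$

where the $\xi_j$ are independent standard Gaussian vectors. We compare two hypotheses.

1. **Static network.** Under $\mathcal H_0(R,\kappa)$, we have $X'=AX$ for a real matrix $A$ of rank at most $R$, where $1\le R\le d$. If $1\le\kappa<\infty$, we also require a complex diagonalization $A=U\Lambda U^{-1}$ with $\|U\|\|U^{-1}\|\le\kappa$. The choice $R=d$, $\kappa=\infty$ allows every matrix.

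2. **Switching network.** Under $\mathcal H_1(\rho)$, the signal is continuous and solves $X'=A(t)X$ with real $A(t)=U\Lambda(t)U^{-1}$. The diagonal matrix $\Lambda(t)$ vanishes outside its first $r$ entries and is constant between switch times $\tau_1<\dots<\tau_M$, where $M\ge1$. The jumps $\Delta_k=X'(\tau_k+)-X'(\tau_k-)$ satisfy
$$\rho_X:=\min_k\|\Delta_k\|\ge\rho .$$

The initial value is arbitrary under both hypotheses. We call $(\tau_1,\dots,\tau_M)$ the schedule. Appendix A.1 lists the regularity conditions on the switching network.

The risk of a possibly randomized test is the sum of its largest type I and type II error probabilities. For a fixed $\alpha\in(0,1)$, the **detection limit** $\rho^*$ is the infimum of the values $\rho$ for which some test has risk at most $\alpha$.

### 2.2. Model interpretations

The value $\kappa=1$ describes normal matrices, including symmetric diffusion networks. A large $\kappa$ allows modes with different frequencies to have almost the same spatial pattern. Such modes can look like a single spatial feature with a complicated time course.

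The exponent $7/4$ has the following informal explanation. Write

$$s=\sqrt n\,\rho/\sigma .$$

A static network of rank $R$ can follow a kink down to time scale $1/R$. At that scale, the kink has energy $s^2R^{-3}$ in noise units. A static network that reproduces this detail must spread comparable energy over about $R$ other time blocks. The noise energy of those blocks fluctuates by $\sqrt R$, so the difference becomes visible when $s^2R^{-3}$ exceeds $\sqrt R$.

### 2.3. Construction of the tests

#### 2.3.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. Positive constants $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

#### 2.3.2. Block averaging and filtering

We first apply a standard Gaussian splitting. Draw independent standard Gaussian arrays $G^{(1)},G^{(2)},G^{(3)}$ with average $\bar G$, and put $Y^{(a)}=Y+\sqrt3\,\sigma(G^{(a)}-\bar G)$. These are three independent versions of (1), each with noise variance $3\sigma^2$.

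Let $h$ be a multiple of $1/n$. Block $l$ is the interval $((l-1)h,lh]$, for $1\le l\le L=\lfloor1/h\rfloor$. Define

$$y_l^{(a)}=(3\sigma^2nh)^{-1/2}\sum_{t_j\in\text{block }l}Y_j^{(a)},\qquad x_l=\mathbb E y_l^{(a)},\qquad \zeta=\frac{\sqrt{nh^3/18}}{\sigma}.$$

The block noises are independent and standard Gaussian. "Block length about $h'$" means the largest multiple of $1/n$ not exceeding $h'$. Our sample size assumptions make it at least $h'/2$.

A filter is a unit vector $p=(p_0,\dots,p_q)\in\mathbb R^{q+1}$, acting by $(p*x)_l=\sum_i p_ix_{l+i}$.

#### 2.3.3. Energy contrast test

Let $y$ be a sequence in $\mathbb R^D$ with mean $x$ and independent standard Gaussian noise. For an index set $W$, the filtered energy and its unbiased estimate are

$$\mathcal E_W=\sum_{l\in W}\|(p*x)_l\|^2,\qquad \widehat{\mathcal E}_W=\sum_{l\in W}\{\|(p*y)_l\|^2-D\}.$$

A contrast test is specified by a finite list of such sequences, a family of pairs $(I,W)$ of index sets, a set of filters, and a weight $\gamma>0$. Let $\nu$ be the product of $D$, the number of sequences, and the total size of the distinct index sets. The test rejects when

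$$\max\{\widehat{\mathcal E}_I-\gamma\widehat{\mathcal E}_W\}>C_*(1+\gamma)\sqrt\nu, \tag{2}$$

where the maximum runs over sequences, pairs and filters. Maximizing over all filters is an eigenvalue problem of size $q+1$. Appendix A specifies the choices for each regime.

## 3. Results

### 3.1. A fixed number of switches

Under Conditions A1–A3, for fixed $r$ and $M$ and for $n\ge CR$, Theorem 1 gives

$$\rho^*\asymp\frac{\sigma}{\sqrt n}\,\Psi,\qquad \Psi=\min\left\{\kappa d^{1/4},\ R^{7/4}+d^{1/4}R^{7/8}\right\}. \tag{3}$$

No bound on the signal amplitude is needed. The main cases are as follows.

| Static networks allowed | Order of $\sqrt n\,\rho^*/\sigma$ |
|---|---|
| Normal, any rank | $d^{1/4}$ |
| Any conditioning, rank $R\le d^{2/7}$ | $d^{1/4}R^{7/8}$ |
| Any conditioning, rank $R\ge d^{2/7}$ | $R^{7/4}$ |
| Condition number at most $\kappa$, any rank | $d^{1/4}\min(\kappa,d^{3/2})$ |

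The lower bound uses a symmetric switching network of rank one. The static networks that imitate it have only imaginary or zero eigenvalues, so they involve no exponential growth.

### 3.2. Many switches

Theorem 2 treats the unrestricted null under Conditions A1–A4, with $M\le d$ and $n\ge CMd$. Over all separated schedules,

$$\rho^*\asymp\sigma Md^{7/4}/\sqrt n .$$

The limit has the same order when the switches are known to occur at $k/(M+1)$.

Call a schedule **irregular** if

$$|\tau_i+\tau_j-\tau_k-\tau_l|\ge1/d\quad\text{whenever }\{i,j\}\ne\{k,l\}. \tag{4}$$

For irregular schedules with $M^4\le d$, the limit falls to $\sigma d^{7/4}/\sqrt{nM}$. No separated schedule has a limit of smaller order. Random jitter produces an irregular schedule with high probability when $M^4/d$ is small (Remark 2). Within these ranges, equal spacing requires order $M^3$ times as many samples as irregular spacing for the same jump size.

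### 3.3. Comparison with a single static approximation

In the setting of Theorem 1, every switching signal lies at least $csR^{-3/2}$ noise standard deviations from every static signal (Remark 1). Take $\kappa=\infty$ and $R^{3/2}\ll s\ll R^{7/4}$. Then each individual pair of signals can be distinguished with error tending to zero, while the minimax risk for the two hypotheses tends to one. Thus a two-point argument cannot give the sharp lower bound.

## 4. Discussion and conclusion

The strength of the evidence for switching depends on which static networks are admitted. Removing normality from the null raises the detection limit by the factor $d^{3/2}$, even though the switching network has bounded rank. The lower bounds apply to every procedure, including the resampling test of Jiang et al. (2022). They also constrain joint selection of the rank and the number of switches, because the imitating networks are themselves TVDN models with no switch.

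The dependence on timing is relevant to validation experiments that alternate between two tasks. A periodic signal occupies few frequencies, so a static network can imitate all of its switches with the same modes. Irregular timing prevents this reuse.

### 4.1. Related methods

Zhang and Yao (2026) prove detection and localization guarantees for changes in parametric differential equations. They assume a uniformly well-conditioned Gram matrix of parameter sensitivities. Enikeeva et al. (2023) study minimax change detection in low-rank autoregressions, where process noise excites the system. Liu et al. (2021) give sharp rates for changes from a constant mean. The $d^{1/4}$ scale in (3) is the classical one for Gaussian detection (Ingster and Suslina, 2003).

The closest work on exponential sums is that of Juditsky and Nemirovski (2015) and Ostrovskii (2024). In their detection problems, the unknown frequencies belong to the alternative. Here they belong to the null. This resembles the testing of a sparse null by Carpentier and Verzelen (2019), although our null has no fixed basis.

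Several of our tools are established.

- Lemma 3(a) is a known inequality for shift-invariant spaces; see Ostrovskii (2024, Section 2) and, for continuous analogues, Borwein and Erdélyi (2000).
- Lemma 3(b) combines its rank argument with the fourth-moment property of sets with distinct pairwise sums (Rudin, 1960).
- Annihilating filters go back to Prony; see Vetterli et al. (2002).
- Proposition 1 uses random sparsification in the manner of Maurey (Pisier, 1981), together with Ingster's second-moment method.

Jitter is also known to improve event-related fMRI designs through a different mechanism (Dale, 1999).

### 4.2. Limitations and future directions

We assume independent Gaussian measurement noise of known variance and no process noise. Filtered fMRI data need not satisfy these assumptions. The tests use the constants that define the hypotheses, including $M$. The constants in Theorem 1 depend on the eigenvalue bound, and hence on the number of oscillations per recording. We have not optimized them, and we draw no conclusion about any particular dataset. Sharp constants, the range $M>d$, and the exact rate for a general schedule remain open.

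## Appendix A. Detection limits

### A.1. Regularity conditions

- **A1.** The observations follow (1), with known $\sigma$.
- **A2.** The switching network has the form in Section 2.1, with $1\le r\le d$. Its eigenvalues have modulus at most a fixed $\Omega\ge1$.
- **A3.** With $\tau_0=0$ and $\tau_{M+1}=1$, all gaps satisfy $\tau_{k+1}-\tau_k\ge\delta/(M+1)$, for a fixed $\delta\in(0,1/2]$.
- **A4** (Theorem 2 only). For a fixed $B\ge3$, we have $\max_k\|\Delta_k\|\le B\rho_X$, and $\|X''(t)\|\le BM\rho_X$ between switches.

By rescaling, we take $\sigma=1$ in all proofs.

### A.2. Static networks that imitate a switch

Put $\phi_0=n^{-1/2}$. For $1\le k<n$, put

$$\phi_k(t)=\sqrt{2/n}\cos\pi kt,\qquad \psi_k(t)=\sqrt{2/n}\sin\pi kt .$$

On the sampling grid, the $\phi_k$ form an orthonormal basis and the $\psi_k$ are unit vectors.

Let $f=\sum_k\theta_k\phi_k$ on the grid. Write $\operatorname{tail}_J(\theta)$ for the sum of the $|\theta_k|$ after deleting the $J$ largest. Let $P_f$ be the law of the data when $X=vf$ and $v\sim N(0,I_d/d)$.

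**Proposition 1.** *For each $\varepsilon\in(0,1)$, there is $c_0>0$ with the following property. Put $J=\lfloor c_0R\rfloor$. Then $P_f$ is within TV distance $\varepsilon$ of a mixture of laws from $\mathcal H_0(R,\kappa)$ if*

*(i) $\|\theta\|\le c_0d^{1/4}$.*

*The same holds if $J\ge1$, $\kappa\ge8$, $\|\theta\|_1\le c_0\kappa d^{1/4}$, and either*

*(ii) $\operatorname{tail}_J(\theta)\le c_0J^{3/4}$, or*

*(iii) $\|\theta\|\le c_0d^{1/4}J^{7/8}$ and $\operatorname{tail}_J(\theta)\le c_0d^{1/4}J^{-1/8}$.*

*Proof.* For positive semidefinite $\Sigma$, the Gaussian Kullback–Leibler formula and Pinsker's inequality give

$$\operatorname{TV}\{N(m,I+\Sigma),N(m,I)\}\le\|\Sigma\|_F. \tag{5}$$

In case (i), this bounds the distance from the zero signal by $\|\theta\|^2/\sqrt d\le c_0^2$. We treat the other cases in three steps, assuming $\theta\ne0$.

*Step 1: sparsification.* Put $\mu=\operatorname{tail}_J(\theta)/J$. Let $H$ contain the indices of the $J$ largest coefficients and every $k$ with $|\theta_k|>\mu$. Let $T$ be its complement.

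Set $\eta_k=\theta_k$ on $H$. Independently for $k\in T$, set $\eta_k=\mu\operatorname{sign}\theta_k$ with probability $|\theta_k|/\mu$, and $\eta_k=0$ otherwise. If $\mu=0$, take $\eta=\theta$. Then $\mathbb E\eta=\theta$, $\mathbb E\|\eta\|_1=\|\theta\|_1$ and $|\eta_k-\theta_k|\le\mu$. Moreover,

$$\mathbb E|\operatorname{supp}\eta|\le2J,\qquad \|\theta_T\|^2\le\mathbb E\|\eta_T\|^2\le\mu^2J,\qquad \sum_k(\operatorname{Var}\eta_k)^2\le\mu^4J. \tag{6}$$

*Step 2: the sparsification is undetectable.* In the cosine basis, we compare $v\theta^\top$ with $v\eta^\top$, both observed in standard Gaussian noise.

First fix $m\in\mathbb R^d$. We claim that the noisy versions of $m\theta_T^\top$ and $m\eta_T^\top$ have TV distance at most

$$u=\|m\|^2\mu^2\sqrt J. \tag{7}$$

We may assume $u\le1$. Let $\eta'$ be an independent copy of $\eta$. The Gaussian second-moment identity, (6), and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give

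$$1+\chi^2=\prod_{k\in T}\mathbb E\exp\{\|m\|^2(\eta_k-\theta_k)(\eta'_k-\theta_k)\}\le e^{u^2}\le1+2u^2 .$$

The claim follows from $\operatorname{TV}\le\frac12\sqrt{\chi^2}$.

In case (ii), condition on $v$ and use (7). The resulting distance is at most $\mu^2\sqrt J\le c_0^2$.

In case (iii), condition on the observed columns in $H$, which have the same law in both models. The vector $v$ is then Gaussian with covariance $I_d/(d+\|\theta_H\|^2)$ and remains independent of $\eta$. Its conditional mean $m$ satisfies $\mathbb E\|m\|^2\le\|\theta\|^2/d$. By (5) and (6), replacing $v$ by $m$ in the remaining columns costs at most $\mu^2J/\sqrt d$ in each model. The total distance is therefore at most

$$2\mu^2J/\sqrt d+\|\theta\|^2\mu^2\sqrt J/d\le2c_0^2+c_0^4 .$$

*Step 3: realization by a static network.* For $k\in\operatorname{supp}\eta$, define $\beta_k>0$ by

$$\beta_k^2=\sqrt{c_0d}\,|\eta_k|/\|\eta\|_1 .$$

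Let $z(t)\in\mathbb R^Q$ list the functions $\beta_k\phi_k(t)$ and $\beta_k\psi_k(t)$, omitting the sine when $k=0$. Then $z'=Kz$ for a skew-symmetric matrix $K$. Also $\sum_k\eta_k\phi_k=b^\top z$ for a vector $b$ with $\|b\|^2=\|\eta\|_1^2/\sqrt{c_0d}$.

Draw a $d\times Q$ matrix $G$ with independent $N(0,1/d)$ entries, and set

$$X_0(t)=Vz(t),\qquad V=vb^\top+G .$$

Given $(v,\eta)$, the term $Gz$ adds to the data a Gaussian covariance of Frobenius norm at most $2\sum_k\beta_k^2/\sqrt d=2\sqrt{c_0}$. By (5), it changes the law by at most this amount.

A $d\times Q'$ matrix with independent $N(0,1/d)$ entries and $Q'\le d$ has all singular values within $\sqrt{Q'/d}+t$ of one, with probability at least $1-2e^{-dt^2/2}$ (Davidson and Szarek, 2001). We have $\mathbb E(Q+1)\le5c_0R$ and $d\ge1/c_0$. Together with Markov's inequality, this shows that the following statements hold outside an event of probability $C\sqrt{c_0}$:

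- $Q+1\le R/16$;
- the singular values of $[G\ v]$ lie in $[1/2,2]$;
- $\|\eta\|_1\le\sqrt{c_0}\,\kappa d^{1/4}$.

Since $V=[G\ v]\,[I\ b]^\top$, its singular values then lie in $[1/2,\,2\sqrt{1+\|b\|^2}]$. Append to $V$ an orthonormal basis of the orthogonal complement of its range, obtaining $\widetilde V$. The signal $X_0$ solves the static equation with

$$A=\widetilde V(K\oplus0)\widetilde V^{-1}.$$

This matrix has rank at most $R$. Since $K$ is unitarily diagonalizable, $A$ has an eigenbasis with condition number at most $4(1+\sqrt{c_0}\,\kappa^2)^{1/2}$. For small $c_0$ and $\kappa\ge8$, this is at most $\kappa$.

On the exceptional event, replace $X_0$ by zero. All the errors sum to at most $C\sqrt{c_0}$, with $C$ absolute. Choosing $c_0$ small completes the proof. ∎

We next define the switching signal. Given a schedule satisfying A3, let $\lambda(t)$ take the values $1,-1,1,\dots$ on successive segments. Put

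$$g(t)=\exp\int_0^t\lambda(u)\,du,\qquad f=2\rho g/\varepsilon,\qquad \varepsilon=(1-\alpha)/4 .$$

**Lemma 1.** *With probability at least $1-2\varepsilon$, the signal $X=vf$ satisfies A2–A4 and $\rho_X\ge\rho$. For $J\ge1$, with $C$ depending only on $\alpha$ and $\delta$,*

$$\|\theta\|\le Cs,\qquad\|\theta\|_1\le CMs,\qquad\operatorname{tail}_J(\theta)\le\frac{Cs\sqrt{M(1+M/J)}}{J}. \tag{8}$$

*For the equally spaced schedule,*

$$\operatorname{tail}_J(\theta)\le\frac{Cs}{MJ}. \tag{9}$$

*Proof.* The signal solves the switching equation with $A(t)=\lambda(t)vv^\top/\|v\|^2$. The jumps of $g'$ are $D_m=\pm2g(\tau_m)$, and $g''=g$ between switches. Since $g(0)=1$ and $g(t)/g(t')\le e$, Conditions A2–A4 hold, and $\rho_X\ge\rho$ whenever $\|v\|\ge\varepsilon$. The chi-square Chernoff bound gives $\mathbb P(\|v\|<\varepsilon)\le(e\varepsilon^2)^{d/2}\le2\varepsilon$.

Write $g=\sum_{k\ge0}g_k\cos\pi kt$. Two integrations by parts give, for $k\ge1$,

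$$|g_k|\le Ck^{-2}\Big(1+\Big|\sum_mD_m\cos\pi k\tau_m\Big|\Big).$$

For points $u_m$ separated by at least $a$ modulo one, the large sieve inequality (Montgomery and Vaughan, 1973) states that

$$\sum_{N\le k<2N}\Big|\sum_mD_me^{2\pi iku_m}\Big|^2\le(N+a^{-1})\sum_m|D_m|^2 .$$

Apply it with $u_m=\tau_m/2$, use Cauchy–Schwarz, and sum over $N=J,2J,4J,\dots$. This gives

$$\sum_{k\ge J}|g_k|\le C\sqrt{M(1+M/J)}/J .$$

On the grid, each $\cos\pi kt$ is a multiple of a single basis vector, with multiplier at most $\sqrt n$ in modulus. The last two bounds in (8) follow. The first follows from $g\le e$.

For equal spacing, $g$ is the even periodic extension of its first segment. Its frequencies are therefore $\pi j(M+1)$, and its coefficients are the cosine coefficients of $u\mapsto e^{u/(M+1)}$ on $[0,1]$. For $j\ge1$ these are $O(M^{-1}j^{-2})$, which gives (9). ∎

Whenever Proposition 1 applies to this $f$, every test has risk at least $1-3\varepsilon>\alpha$. This remains true if the schedule is known.

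### A.3. Properties of the filtered energies

From here on, $\varepsilon$ denotes a small constant chosen in each argument.

**Lemma 2.** *For $\varepsilon\in(0,1)$, there are constants $C_*$ and $C$, depending only on $q$ and $\varepsilon$, such that test (2) has the following properties.*

*(a) If $\mathcal E_I\le\gamma\mathcal E_W/3$ for every sequence, pair and filter, it rejects with probability at most $\varepsilon$.*

*(b) If some choice satisfies $\gamma\mathcal E_W\le\mathcal E_I/6$ and $\mathcal E_I\ge C(1+\gamma)\sqrt\nu$, it rejects with probability at least $1-\varepsilon$.*

*Proof.* Fix a sequence and a set $W$. Let $F$ be the $D|W|\times(q+1)$ matrix whose $i$th column stacks the vectors $x_{l+i}$, $l\in W$. Form $\Xi$ in the same way from the noise, and let $\Pi$ project onto the range of $F$. Expanding the square and using $2|ab|\le a^2/2+2b^2$ gives, for all unit $p$,

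$$|\widehat{\mathcal E}_W-\mathcal E_W|\le\tfrac12\mathcal E_W+Z_W,\qquad Z_W=2\|\Pi\Xi\|_F^2+\big\|\Xi^\top\Xi-D|W|I_{q+1}\big\|_F .$$

Each column of $\Xi$ is standard Gaussian, so $\mathbb E\|\Pi\Xi\|_F^4\le C$. Each entry of the last matrix has mean zero and variance at most $2D|W|$. Hence $\mathbb EZ_W^2\le CD|W|$.

By Markov's inequality, the maximum $Z$ over all sequences and index sets is at most $C_*\sqrt\nu$ with probability at least $1-\varepsilon$. In case (a), every contrast is at most $(1+\gamma)Z$. In case (b), one contrast is at least $\mathcal E_I/4-(1+\gamma)Z$. ∎

A set of integers is a *Sidon set* if $i+j=k+l$ among its elements implies $\{i,j\}=\{k,l\}$.

**Lemma 3.** *Let $w_l=a^\top e^{lhA}b$, where $a,b,A$ are real and $\operatorname{rank}A\le R$. Put $\mathcal E=\sum_{|l-l_0|<N}w_l^2$.*

*(a) We have $w_{l_0}^2\le(R+1)\mathcal E/N$.*

*(b) If $S$ is a Sidon set within distance $(1-\beta)N$ of $l_0$, where $\beta>0$, then*

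$$\sum_{l\in S}w_l^2\le\beta^{-2}\sqrt{2(R+1)/N}\;\mathcal E .$$

*Proof.* Consider the Toeplitz matrix $T=(w_{l_0+i-j})_{1\le i,j\le N}$. The vectors $e^{-jhA}b$ lie in $\operatorname{span}(b)+\operatorname{range}A$, so $\operatorname{rank}T\le R+1$. Also $\|T\|_F^2\le N\mathcal E$. Part (a) follows from

$$N^2w_{l_0}^2=(\operatorname{tr}T)^2\le(R+1)\|T\|_F^2 .$$

For (b), let $T_S$ retain only the diagonals indexed by $S$, and put $u=\sum_{l\in S}w_l^2$. The Sidon property bounds the fourth Schatten norm:

$$\|T_S\|_{S_4}^4\le N\sum_{\substack{i+j=k+l\\ i,j,k,l\in S}}|w_iw_jw_kw_l|\le2Nu^2 .$$

Hölder's inequality for Schatten norms and the rank bound now give

$$\beta Nu\le\operatorname{tr}(T^\top T_S)\le\|T\|_{S_{4/3}}\|T_S\|_{S_4}\le(R+1)^{1/4}(N\mathcal E)^{1/2}(2Nu^2)^{1/4}.$$

Rearranging proves (b). ∎

Under the null, $x_{l+1}=e^{hA}x_l$. Thus Lemma 3 applies to every scalar sequence formed from $x$ by fixed projections, shifts and linear combinations.

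**Lemma 4.** *Assume A2 and put $q=2r+1$. There are $h_0$ and $C$, depending only on $r$ and $\Omega$, with the following property. Let $h\le h_0$. Suppose that a switch $\tau$ with jump $\Delta$ lies in block $l_*$, and that blocks $l_*-q,\dots,l_*+q$ lie in the union of its two adjacent segments. Then some filter $p$ satisfies $(p*x)_l=0$ whenever blocks $l,\dots,l+q$ lie in one of those segments. Moreover, for some real coefficients $a_l$,*

$$\zeta\Delta=\sum_{l=l_*-q}^{l_*}a_l\,(p*x)_l,\qquad \sum_l|a_l|\le C. \tag{10}$$

*Proof.* Let $A_-$ and $A_+$ be the matrices on the two segments. List their nonzero eigenvalues and pad the list with zeros to obtain $\lambda_1,\dots,\lambda_q$. The list contains zero and is closed under conjugation. Let $p$ be the normalized coefficient vector of $\prod_i(z-e^{h\lambda_i})$. This polynomial annihilates both $e^{hA_-}$ and $e^{hA_+}$, which proves the first assertion. For $h\Omega\le1$, we also have $p_q\ge c$.

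Extend the solutions on the two segments to functions $X_-$ and $X_+$ on $\mathbb R$. The function $u(t)=(X_+-X_-)(\tau+ht)$ satisfies

$$u'(0)=h\Delta,\qquad\prod_i\Big(\frac{d}{dt}-h\lambda_i\Big)u=0 .$$

Hence $u(t)=\sum_{j<q}u^{(j)}(0)b_j(t)$, where the $b_j$ are the scalar fundamental solutions. As $h\Omega\to0$, we have $b_j(t)\to t^j/j!$ uniformly on $[0,q+1]$ and uniformly in the eigenvalues.

For $i=1,\dots,q$, the sample average of $X_+-X_-$ on block $l_*+i$ equals $\int u(i-1+t)\,\pi(dt)$. Here $\pi$ is a probability measure on $[0,2]$ that does not depend on $i$. By the binomial theorem, the matrix

$$\left(\int\frac{(i-1+t)^j}{j!}\,\pi(dt)\right)_{1\le i\le q,\ 0\le j<q}$$

is the product of the fixed invertible matrix $((i-1)^j/j!)$ and a unit triangular matrix with bounded entries. Its inverse is bounded uniformly in $\pi$. For small $h_0$, the same is true with $b_j$ in place of $t^j/j!$. Therefore $h\Delta$ is a linear combination of these $q$ block averages with bounded coefficients.

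Let $z_l$ be the normalized block sums of $X-X_-$. Then $p*z=p*x$, and $z_l=0$ for $l_*-q\le l<l_*$. The equations $(p*z)_l=(p*x)_l$ for $l_*-q\le l\le l_*$ form a triangular system for $z_{l_*},\dots,z_{l_*+q}$, with diagonal $p_q$. Its inverse is bounded. Since $z_{l_*+i}$ is $\sqrt{nh/3}$ times the $i$th block average, (10) follows. ∎

### A.4. Theorem for a fixed number of switches

**Theorem 1.** *Assume A1–A3. There are constants $c,C$, depending only on $\alpha,r,M,\delta,\Omega$, such that for all $1\le R\le d$, $1\le\kappa\le\infty$ and $n\ge CR$,*

$$c\,\sigma\Psi/\sqrt n\le\rho^*\le C\sigma\Psi/\sqrt n,$$

*where $\Psi$ is defined in (3).*

*Proof. Lower bound.* Let $s\le c\Psi$ with $c$ small. If $\kappa<8$ or $c_0R<1$, then $\Psi\le Cd^{1/4}$, and Proposition 1(i) applies by (8).

Otherwise $J\asymp R$. By (8), $\|\theta\|_1\le Cs\le c_0\kappa d^{1/4}$ and $\operatorname{tail}_J(\theta)\le Cs/J$. If $s\le2cR^{7/4}$, case (ii) applies. If not, then $s\le2cd^{1/4}R^{7/8}$, and case (iii) applies.

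*Upper bound for $s\ge C\kappa d^{1/4}$.* Put $q=2r+1$, and use coarse blocks of length about $\min\{h_0,\ \delta/((3q+3)(M+1))\}$. Apply (2) to $y^{(1)}$ with all filters, weight $\gamma=3\kappa^2/2$, and all available pairs

$$I=\{l\},\qquad W=\{l-q-1,\ l+q+1\}.$$

The number of blocks is bounded, so $\nu\le Cd$.

Under the null, put $w=p*x$. Applying $2\le|z|^2+|z|^{-2}$ to each eigen-coordinate gives

$$2\|U^{-1}w_l\|^2\le\|U^{-1}w_{l-q-1}\|^2+\|U^{-1}w_{l+q+1}\|^2 .$$

Thus $\mathcal E_I\le\kappa^2\mathcal E_W/2=\gamma\mathcal E_W/3$. Under the alternative, Lemma 4 supplies a filter and an index with $\mathcal E_W=0$ and $\mathcal E_I\ge cs^2$. Lemma 2 with $\varepsilon=\alpha/2$ bounds the risk by $\alpha$.

*Upper bound for $s\ge C(R^{7/4}+d^{1/4}R^{7/8})$.* Let $\mathcal V$ be an orthonormal basis of the span of the coarse blocks $y_l^{(1)}$. Its size is bounded.

Under the alternative, fix a switch with jump $\Delta$ and put $s_1=\sqrt n\|\Delta\|\ge s$. By (10), the span contains $\zeta\Delta+\xi$, where $\xi$ is centered isotropic Gaussian with bounded coordinate variance. With probability at least $1-\alpha/3$, this vector has norm at most $C(s_1+\sqrt d)$ and inner product at least $cs_1$ with $\Delta/\|\Delta\|$. On that event, some $v\in\mathcal V$ satisfies

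$$\sqrt n\,|\langle v,\Delta\rangle|\ge\frac{cs^2}{s+\sqrt d}\ge C_1R^{7/4}. \tag{11}$$

We can make $C_1$ as large as needed by increasing the constant in the assumption on $s$.

Now set $N=18(q+1)(R+1)$, and use fine blocks of length about $\min\{h_0,\ \delta/(4N(M+1))\}$. Thus $h\asymp1/R$. Condition on the first copy. Apply (2) to the scalar sequences $\langle v,y_l^{(2)}\rangle$, $v\in\mathcal V$, with all filters, weight $\gamma=1/(6q+6)$, and all available pairs

$$I=\{l\},\qquad W=\{(j-1)N+1,\dots,(j+2)N\},\qquad jN<l\le(j+1)N .$$

Here $\nu\le CR$. Under the null, Lemma 3(a) gives $\mathcal E_I\le(R+1)\mathcal E_W/N=\gamma\mathcal E_W/3$.

Under the alternative, take $v$ from (11) and the fine-scale filter from Lemma 4. Choose $l\in[l_*-q,l_*]$ to maximize $|\langle v,(p*x)_l\rangle|$. The blocks used by its window lie within distance $3Nh$ of the switch, so they lie in the two adjacent segments. At most $q+1$ filtered means in that window are nonzero. Hence $\mathcal E_W\le(q+1)\mathcal E_I$. By (10) and (11),

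$$\mathcal E_I\ge c\,nh^3\langle v,\Delta\rangle^2\ge cC_1^2\sqrt R .$$

Lemma 2 with $\varepsilon=\alpha/3$ completes the proof. ∎

**Remark 1.** Let $X$ be a switching signal and $X_0$ a static signal. Use the last filter and window with $v=\Delta/\|\Delta\|$. Let $w$ and $w^0$ be the two filtered scalar means, and put $u=\|w-w^0\|_{\ell^2(W)}$. Lemma 3(a) and the triangle inequality give $|w_l^0|\le|w_l|/4+u$, so $u\ge3|w_l|/8$. Normalized block summation and filtering are bounded operators. Consequently,

$$\sum_j\|X(t_j)-X_0(t_j)\|^2/\sigma^2\ge cs^2R^{-3},$$

as stated in Section 3.3.

### A.5. Theorem for many switches

In this section we use only the filter $p=(1,-2,1)/\sqrt6$. Let $l_k$ be the block containing $\tau_k$. Treating $X''$ as a measure with atoms $\Delta_k$, we have

$$X(t+2h)-2X(t+h)+X(t)=\int(h-|u-t-h|)_+\,X''(du).$$

Averaging over a block and using A4 gives

$$(p*x)_l=\zeta\Big(\sum_k\omega_{kl}\Delta_k+e_l\Big),\qquad\|e_l\|\le BMh\rho_X. \tag{12}$$

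Here $\omega_{kl}$ is the sample average of $(1-|\tau_k-t-h|/h)_+$ over block $l$. It is nonnegative and vanishes outside the triple $l_k-2\le l\le l_k$. Linear interpolation reproduces affine functions, and the mean sampling offset within a block is $h/2$. Therefore

$$\sum_l\omega_{kl}=1,\qquad\sum_l(l+\tfrac12)h\,\omega_{kl}=\tau_k. \tag{13}$$

**Lemma 5.** *Assume A1–A4 and $M\le d$. For each $\varepsilon\in(0,1)$, there is $C=C(\varepsilon,\delta,B)$ with the following property. If $n\ge CMd$ and $s\ge CM^{3/2}d^{5/4}$, then estimators based on the first two copies satisfy, with probability at least $1-\varepsilon$,*

$$\max_k\|\widehat\Delta_k-\Delta_k\|\le\varepsilon\rho_X,\qquad\min_k\langle v_k,\Delta_k\rangle\ge\rho_X/2,\qquad\sum_k|\widehat\tau_k-\tau_k|\le\varepsilon/d, \tag{14}$$

*where $v_k=\widehat\Delta_k/\|\widehat\Delta_k\|$.*

*Proof.* Use blocks of length about $c_1/(M\sqrt d)$. Take $c_1$ small enough that switches are at least ten blocks from each other and from the endpoints. Put $u_l^{(a)}=(p*y^{(a)})_l/\zeta$.

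Once $c_1$ is fixed, increasing $C$ makes $\zeta\rho_X/\sqrt d$ as large as needed. There are at most $2d^{3/2}/c_1$ blocks. Gaussian concentration and (12) therefore show that, for small $c_1$ and large $C$,

$$\max_{l,\ a\in\{1,2\}}\Big\|u_l^{(a)}-\sum_k\omega_{kl}\Delta_k\Big\|\le\varepsilon\rho_X/30 \tag{15}$$

with probability at least $1-\varepsilon/2$.

Select $M$ indices successively. Each maximizes $\|u_l^{(1)}\|$ among the indices at distance more than two from those already selected. Every triple contains a weight $\omega_{kl}\ge1/3$, so on (15) exactly one index is selected from each triple. Sort the selected indices, and let $I_k$ consist of the five indices centered at the $k$th. Define

$$\widehat\Delta_k=\sum_{l\in I_k}u_l^{(1)},\qquad\widehat\tau_k=\frac{\sum_{l\in I_k}(l+\frac12)h\,\langle v_k,u_l^{(2)}\rangle}{\sum_{l\in I_k}\langle v_k,u_l^{(2)}\rangle}.$$

On (15), we have $\|\widehat\Delta_k-\Delta_k\|\le\varepsilon\rho_X/6$ and $\langle v_k,\Delta_k\rangle\ge2\rho_X/3$. The denominator above is then at least $\rho_X/2$. By (13), the jump term cancels in $\widehat\tau_k-\tau_k$, giving

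$$\sum_k|\widehat\tau_k-\tau_k|\le\frac{10h}{\rho_X}\sum_k\sum_{l\in I_k}\Big(\|e_l\|+\big|\langle v_k,u_l^{(2)}-\mathbb Eu_l^{(2)}\rangle\big|\Big).$$

The sets $I_k$ and vectors $v_k$ are independent of the second copy. The right side therefore has conditional expectation at most

$$50Mh\{BMh+(\zeta\rho_X)^{-1}\}\le50(B+1)c_1^2/d$$

for large $C$. For small $c_1$, Markov's inequality gives the last assertion of (14), with additional failure probability at most $\varepsilon/2$. ∎

**Theorem 2.** *Assume A1–A4, $R=d$, $\kappa=\infty$, $M\le d$ and $n\ge CMd$. Restrict the alternative to any nonempty set $\mathcal T$ of schedules satisfying A3. Put $\rho_0=\sigma d^{7/4}/\sqrt n$. The following hold, with all constants depending only on $\alpha,r,\delta,B$.*

*(a) For every $\mathcal T$, we have $c\rho_0/\sqrt M\le\rho^*\le CM\rho_0$.*

*(b) If $\mathcal T$ contains the equally spaced schedule, then $\rho^*\asymp M\rho_0$.*

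*(c) If $M^4\le d$ and every schedule in $\mathcal T$ satisfies (4), then $\rho^*\asymp\rho_0/\sqrt M$.*

*Proof. Lower bounds.* If $c_0d<1$, both $d$ and $M$ are bounded, and Proposition 1(i) suffices. Otherwise $J\asymp d$ and $M/J\le C$. By (8), Proposition 1(ii) applies to any schedule when $s\le cd^{7/4}/\sqrt M$. By (9), it applies to equal spacing when $s\le cMd^{7/4}$.

For the upper bounds, compute the estimators of Lemma 5 and condition on the first two copies. Let $\widehat l_k$ be the block containing $\widehat\tau_k$, at the block length specified below. Each test accepts the null if one of its steps is undefined.

*Upper bound for $s\ge CMd^{7/4}$.* Lemma 5 applies because $M\le d$. Put $N=C_2d$ for a large integer $C_2$, and use blocks of length about $\delta/(10N(M+1))$. Average the data around the estimated switches:

$$z_i=M^{-1/2}\sum_k\langle v_k,y^{(3)}_{\widehat l_k+i}\rangle,\qquad|i|\le2N .$$

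Accept if these $M$ ranges of blocks overlap. Otherwise the $z_i$ have independent standard Gaussian noise. Apply (2) with $I=\{-3,\dots,1\}$ and $W=\{|i|\le N+3\}$, so that $\nu\le Cd$.

Consider the alternative on event (14), with $\varepsilon$ small in terms of $C_2$ and $\delta$. The ranges are disjoint, and the $k$th meets no switch other than $\tau_k$. At most $\varepsilon/(dh)\le M/2$ estimates have error greater than $h$. For the remaining ones, the triple supporting $\omega_{kl}$ lies in $\widehat l_k+I$.

By (12)–(14), the filtered means of $z$ on $I$ sum to at least

$$\zeta\sqrt M\rho_X\,(1/4-5BMh)\ge\zeta\sqrt M\rho_X/8 .$$

The triangle inequality also gives

$$\mathcal E_W^{1/2}\le B\zeta\sqrt M\rho_X\big(1+Mh\sqrt{|W|}\big)\le2B\zeta\sqrt M\rho_X .$$

Thus $\mathcal E_I\ge\zeta^2M\rho_X^2/320$ and $\mathcal E_W\le1280B^2\mathcal E_I$. Set $\gamma=1/(7680B^2)$.

Under the null, Lemma 3(a) applies to the filtered mean of $z$, whatever values the estimators take. It gives $\mathcal E_I\le5(d+1)\mathcal E_W/N$, which is at most $\gamma\mathcal E_W/3$ for large $C_2$.

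Fix such a $C_2$, and then fix $\varepsilon\le\alpha/3$. Under the alternative, $\mathcal E_I\ge cs^2M^{-2}d^{-3}$. For large $C$ this exceeds the required multiple of $\sqrt d$, and Lemma 2 bounds the risk by $\alpha$. This proves (a) and (b).

*Upper bound for irregular schedules and $s\ge Cd^{7/4}/\sqrt M$.* Lemma 5 applies because $M^4\le d$. Use blocks of length about $1/(C_3d)$, with $C_3$ large. Let

$$\mathcal K=\{k:(M+1)/4\le k\le3(M+1)/4\},\qquad S=\{\widehat l_k:k\in\mathcal K\}.$$

Accept unless $S$ is a Sidon set contained in $[\delta L/8,(1-\delta/8)L]$. Let $v$ be a leading left singular vector of the matrix $(\widehat\Delta_k)_{k\in\mathcal K}$. Apply (2) to $\langle v,y_l^{(3)}\rangle$ with

$$I=S+\{-3,\dots,1\},\qquad W=\{1,\dots,L-2\}.$$

Again $\nu\le Cd$.

Consider the alternative on event (14), with $\varepsilon$ small in terms of $C_3$ and $r$. Every timing error is at most $h$. An equality $\widehat l_i+\widehat l_j=\widehat l_k+\widehat l_l$ implies $|\tau_i+\tau_j-\tau_k-\tau_l|\le6h<1/d$. By (4), $S$ is a Sidon set. It lies in the required interval because A3 gives $\tau_k\in[\delta/4,1-\delta/4]$ for $k\in\mathcal K$.

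The jumps lie in the span of the first $r$ columns of $U$, and $|\mathcal K|\ge M/2$. Hence the matrix $(\Delta_k)_{k\in\mathcal K}$ has operator norm at least $\rho_X\sqrt{M/(2r)}$. By (14),

$$\Big(\sum_{k\in\mathcal K}\langle v,\Delta_k\rangle^2\Big)^{1/2}\ge\big\{(2r)^{-1/2}-2\varepsilon\big\}\sqrt M\rho_X .$$

The triples in (12) are disjoint, and $1/3\le\sum_l\omega_{kl}^2\le1$. The remainder $(e_l)$ has total $\ell^2$ norm at most $BM\sqrt h\,\rho_X\le B\sqrt{M/C_3}\,\rho_X$. For all large $C_3$ and small $\varepsilon$, it follows that

$$\mathcal E_I\ge\frac{\zeta^2M\rho_X^2}{24r},\qquad\mathcal E_W\le4B^2\zeta^2M\rho_X^2 .$$

Set $\gamma=1/(576rB^2)$, so that $\gamma\mathcal E_W\le\mathcal E_I/6$.

Under the null, apply Lemma 3(b) to the five translates of $S$, with $l_0=N=\lfloor(L-1)/2\rfloor$ and $\beta=\delta/8$. This gives

$$\mathcal E_I\le C\delta^{-2}C_3^{-1/2}\mathcal E_W\le\gamma\mathcal E_W/3$$

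for large $C_3$. Fix such a $C_3$, and then fix $\varepsilon\le\alpha/3$. Under the alternative, $\mathcal E_I\ge cs^2Md^{-3}$, which exceeds the required multiple of $\sqrt d$ for large $C$. Lemma 2 proves (c). ∎

**Remark 2.** Let $M\le d$ and $\tau_k=(k+u_k)/(M+1)$, where the $u_k$ are independent and uniform on $[-1/4,1/4]$. This schedule satisfies A3. A violation of (4) requires $|i+j-k-l|\le3$, which leaves at most $7M^3$ quadruples. When $\{i,j\}\ne\{k,l\}$, the variable $u_i+u_j-u_k-u_l$ has density at most $2$. Each quadruple therefore violates (4) with probability at most $4(M+1)/d$. The schedule is irregular with probability at least $1-56M^4/d$.
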